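# How Much Dependence Can Bisection Pricing Tolerate? Tight Regret under Correlated Traffic and Limited Price Changes

Claude

*Autonomous unpublished manuscript*

For a single product with limited inventory and unknown demand, Lei, Jasin and Sinha obtain regret $O(\sqrt\theta\log\theta)$ by bisection and $O(\sqrt\theta)$ by stochastic approximation, where $\theta$ is the market size. Both results assume independent demands. We determine how far this assumption can be relaxed when demand is multiplied by bounded, unobserved traffic of mean one. Demand ranges over a twice differentiable class with known regularity constants and strongly concave revenue, whose interior contains linear instances with ample and with scarce stock.

Let the traffic covariance at lag $k$ be bounded by a nonincreasing $\varphi(k)$. Worst-case regret $O(\sqrt\theta)$ is attainable if and only if $\varphi(k)=O(k^{-1/2})$. If $\varphi$ is summable, $O(\log\theta)$ price changes suffice. Otherwise $\Omega(\theta)$ are necessary. For $\varphi(k)=(1+k)^{-\gamma}$ with $0<\gamma<1$, and a budget of $s$ changes exceeding a constant multiple of $\log\theta$, the minimax regret has exact order
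$$\sqrt\theta+\theta^{1-\gamma}+\sqrt\theta\,(\theta/s)^{(1-\gamma)/2}.$$
We also find the order for every higher integer smoothness and for linear demand. With logarithmically many price changes, the parametric and nonparametric rates differ polynomially.

*Key words:* revenue management; demand learning; long-range dependence; price changes; lower bounds; bisection search.

## 1. Introduction.

A seller who does not know the demand curve must compare sales at different prices. She can hold each test price for a long stretch, or she can switch between prices rapidly. With independent demands the order of the observations is irrelevant, so long stretches cost nothing.

Lei, Jasin and Sinha [15] use both designs. Their double bisection heuristic holds each test price for one block per round. It changes the price $O(\log\theta)$ times and has regret $O(\sqrt\theta\log\theta)$. Their stochastic approximation heuristic may change the price in every period, and it removes the logarithm. Since $\sqrt\theta$ is also the parametric rate, they conclude that knowing the functional form of demand does not improve the order of regret.

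We ask how much of this survives without independence. We multiply the purchase probability by hidden traffic of mean one. This leaves unchanged the distribution of each single demand at a given price, the optimal static price and the benchmark. It only correlates the periods.

**The results.** The following statements hold under the assumptions of Section 2.

1. *Summable covariances are the exact limit of block sampling.* Under a summable covariance bound, regret $O(\sqrt\theta)$ needs only $O(\log\theta)$ price changes. Under any nonincreasing bound that is not summable, it needs a change in a constant fraction of all periods (Theorem 3).
2. *Decay of order $k^{-1/2}$ is the exact limit of the rate $\sqrt\theta$.* Beyond it, the inventory constraint forces a larger worst-case loss however often the price moves (Theorem 3).
3. *The parametric advantage returns.* For covariances of order $k^{-\gamma}$, we find the minimax regret up to constant factors for every budget of price changes above a constant multiple of $\log\theta$ (Theorems 1 and 2).

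The table shows the case $\gamma=1/2$.

| Demand class | Regret with order $\log\theta$ changes, up to logarithms | Order of changes needed for regret $O(\sqrt\theta)$ |
|---|---|---|
| Two derivatives, as in [15] | $\theta^{3/4}$ | $\theta$ |
| Three derivatives | $\theta^{5/7}$ | $\theta^{3/4}$ |
| Linear | $\theta^{2/3}$ | $\theta^{1/2}$ |

For each $\gamma$, the lower bound uses one stationary process whose law the seller may know. It also applies to guarantees stated separately for each fixed demand function, which is their form in [15].

**Related literature.** Nonparametric learning in the model of Gallego and van Ryzin [9] was developed by Besbes and Zeevi [2], Wang et al. [18] and Lei et al. [15]. Our pairs of demand curves cross at an uninformative price, as in the $\sqrt\theta$ lower bounds of Kleinberg and Leighton [14], Broder and Rusmevichientong [4] and [18]. Cheung et al. [6] and Perakis and Singhvi [16] show, in their respective models, that very few price changes suffice for good performance. All these papers assume independent noise.

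Changing markets are studied by Chen and Farias [5], den Boer [8], Keskin and Zeevi [13] and Yang et al. [19], whose concern is forecasting or tracking the environment. Here the revenue-maximizing price never moves. We know of no earlier matching regret bounds in terms of covariance decay and price changes.

The closest lower bound is that of Dekel et al. [7] for adversarial bandits with switching costs. From them we take the idea of hiding a signal under noise at all dyadic scales. Their noise has the same variance at every scale, and their argument counts switches. A covariance bound forces the variance to decay with the scale, so the information in a price depends on how long it is held. Our main technical step bounds this information for adaptively chosen holding times, without losing logarithms.

Several other ingredients are known. Randomization as a defense against dependent errors appears in regression [10], derivative-free optimization [1] and switchback experiments [3]. Higher-order derivative estimates are classical in stochastic approximation [17]. Our inventory correction follows the idea of Jasin's self-adjusting control [12].

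**Remainder of this paper.** Section 2 gives the model and Section 3 the results. Section 4 proves Theorems 1 and 2, and Section 5 lists open questions. The appendices prove Theorem 3 and three auxiliary lemmas.

## 2. Problem Formulation.

### 2.1. Model setting.

The seller has $\theta C$ units and $n=\theta T$ periods, where $C<T$ and $\theta$ are positive integers. Put $\rho=C/T$. In period $t$ she posts a price $p_t$ in $\Omega_p=[\underline p,\bar p]\subset(0,\infty)$, or a shut-off price $p_\infty$ with no demand and no revenue. She must post $p_\infty$ once the stock is gone.

A *traffic process* is an exogenous random sequence $X$ with $X_t\in[1/2,2]$ and $\mathbb EX_t=1$. Given $X$ and the past, the demand $D_t$ is Bernoulli with mean $X_t\lambda(p_t)$. The seller observes only her prices and sales. The independent model is $X\equiv1$.

For a nonincreasing $\varphi\ge0$, let $\mathcal X_\varphi$ be the set of traffic processes with
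$$|\mathrm{Cov}(X_t,X_{t+k})|\le\varphi(k)\qquad\text{for all }t\text{ and }k\ge0.$$

Let $r(p)=p\lambda(p)$ have maximizer $p^u$. Let $p^D$ be the least price $p\ge p^u$ with $\lambda(p)\le\rho$. Fix $M>1$ and an integer $\beta\ge2$.

**Modeling Assumptions**

**A1.** The function $\lambda:\Omega_p\to[0,1/2]$ is $C^\beta$, with $\lambda'\le-1/M$ and $|\lambda^{(j)}|\le M$ for $1\le j\le\beta$.

**A2.** Revenue, as a function $R$ of the demand rate, satisfies $-M\le R''\le-1/M$.

**A3.** The prices $p^u$ and $p^D$ exist and lie in $\Omega_p'=[\underline p+1/M,\bar p-1/M]$.

Let $\mathcal L_\beta$ be the class of such functions. The class $\mathcal L_2$ corresponds to that of [15], with the constants fixed. We write $\mathcal L_\infty$ for the *linear* members of $\mathcal L_2$. Put
$$b=\beta/(\beta-1)\quad\text{for finite }\beta,\qquad b=1\quad\text{for }\beta=\infty.$$

A member is *interior* if all the bounds in A1–A3 are strict. It is *ample* if $\lambda(p^u)<\rho$ and *scarce* if $\lambda(p^u)>\rho$. The lower bounds need one more assumption.

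**A4.** The class $\mathcal L_\infty$ has an interior ample member and an interior scarce member.

A4 holds whenever $\rho\le1/4$ and $M$ is large. Indeed, take $\lambda(p)=\kappa(2u-p)$ with $\max\{\underline p,\bar p/2\}<u<\bar p$, and with $\kappa u$ slightly below or slightly above $\rho$.

### 2.2. The stochastic and deterministic pricing problems.

A policy is non-anticipating, may randomize, and may depend on $\theta$. Its expected revenue is $J^\pi_\theta$. It has *budget* $s\ge1$ if its expected number of price changes is at most $s$ in every instance under consideration. A *run* is a maximal stretch of periods with the same price.

The deterministic problem of [9] has value $J^D_\theta=n\,r(p^D)$. Lemma 1 shows that this value still bounds $J^\pi_\theta$ under every traffic process.

### 2.3. Performance metric and asymptotic setting.

As in [15], the regret is $\mathcal R^\pi_\theta(\lambda,X)=J^D_\theta-J^\pi_\theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $\theta$, $s$ or the policy. In upper bounds they are also uniform over $\lambda$ and $X$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

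## 3. Main Results.

### 3.1. Preliminary ideas.

This subsection is informal. If covariances decay like $k^{-\gamma}$, a run of length $\ell$ is worth about $\ell^\gamma$ independent observations.

To locate $p^u$ within $\varepsilon$, the seller can spread her test prices over a width $w=\varepsilon^{b-1}$. A wider experiment has too much bias. She must then detect revenue differences of size $\varepsilon w$. With $s$ runs of length $\ell$, this requires $s\ell^\gamma\gtrsim\varepsilon^{-2b}$. The experiment costs $s\ell w^2$, and the remaining error costs $\theta\varepsilon^2$.

Separately, average traffic over the season is uncertain by $\theta^{-\gamma/2}$. Under scarcity this moves the right price by the same order and costs $\theta^{1-\gamma}$. These considerations suggest the rate
$$\Phi(\theta,s)=\sqrt\theta+\theta^{1-\gamma}+\theta\,\big(\theta^\gamma s^{1-\gamma}\big)^{-1/(2\gamma+b(1-\gamma))}.\tag{1}$$
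The last term is $\sqrt\theta(\theta/s)^{(1-\gamma)/2}$ for $\mathcal L_2$ and $(\theta/s^{1-\gamma})^{1/(1+\gamma)}$ for linear demand.

### 3.2. The lower bound.

**Theorem 1.** *Assume A4. Let $\beta\in\{2,3,\dots,\infty\}$, $0<\gamma<1$ and $\varphi(k)=(1+k)^{-\gamma}$. There is a stationary $X\in\mathcal X_\varphi$ with the following properties, even when the seller knows its law.*

*(i) Every policy with budget $s$ satisfies $\sup_{\lambda\in\mathcal L_\beta}\mathcal R^\pi_\theta(\lambda,X)\gtrsim\Phi(\theta,s)$.*

*(ii) Let $f>0$. Suppose that a policy with budgets $s_\theta$ has regret $O(f(\theta))$ under $X$ for each fixed $\lambda\in\mathcal L_\beta$, with constants that may depend on $\lambda$. Then $\Phi(\theta,s_\theta)=O(f(\theta))$.*

The two bisection heuristics of [15] make $O(\log\theta)$ price changes. However their sample sizes and tolerances are retuned, any such scheme has worst-case regret $\Omega(\theta^{1-\gamma/2}/\log^{(1-\gamma)/2}\theta)$ on $\mathcal L_2$.

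### 3.3. A matching heuristic.

Let $d=\beta$ for finite $\beta$, and let $d=3$ for linear demand. Fix distinct nodes $v_1,\dots,v_d\in[-1/M,1/M]$. Lagrange interpolation gives weights $\omega_i$ with $\sum_i\omega_if(v_i)=f'(0)$ for every polynomial $f$ of degree less than $d$.

**Randomized Sampling Subroutine.** $\mathit{RandSamp}(x,w,m,\ell)$

a. Run $m$ rounds. In each round, post the $d$ prices $x+wv_i$ for $\ell$ periods each, in a fresh uniformly random order.

b. Return $G=w^{-1}\sum_i\omega_i\hat r_i$, where $\hat r_i$ is the average revenue per period at price $x+wv_i$.

Below, $P_I$ denotes projection onto the interval $I$. The heuristic switches permanently to $p_\infty$ if the stock runs out.

**Randomized Block Pricing Algorithm (RBPA).**

*Step 1: Learning.* Start at any $x_0\in\Omega'_p$. For $k=0,\dots,K$:

a. Obtain $G_k$ from $\mathit{RandSamp}(x_k,w_k,m_k,\ell_k)$.

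b. Post $x_k$ for $L_k$ periods, and let $H_k$ be the average of $D_t-\rho$ over them.

c. Set $x_{k+1}=P_{\Omega_p'}\big[x_k+\mu\max\{G_k,H_k\}\big]$.

*Step 2: Inventory correction.* Put $\zeta=\min\{|G_K|,1/M\}$. Let $B_0$ be the sum of $D_t-\rho$ over Step 1. For $j=0,1,\dots$, while more than $\sqrt n$ periods remain:

a. Let $N_j$ be the number of remaining periods divided by $4M^2$, rounded down.

b. Put $y_j=B_j/(MN_j)$ and $\delta_j=P_{[-\zeta,1/M]}[y_j]$. Post $x_K+\delta_j$ for $N_j$ periods.

c. Set $B_{j+1}=MN_j\delta_j+\sum(D_t-\rho)$, summing over these $N_j$ periods.

*Step 3.* Post $x_K$ until the season ends.

Step 1 never decides whether $p^D$ is the unconstrained price or the clearance price. In Step 2, the markdown limit $\zeta$ serves as an estimate of the shadow price of stock, up to constants.

The parameters are
$$\mu=\frac1{2M^3},\quad \nu=1-\frac{\mu^2}2,\quad \varepsilon=\sqrt{\frac{\Phi(n,s)}n},\quad \varepsilon_k=\nu^k,\quad K=\max\{k:\varepsilon_k\ge A\varepsilon\},$$
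$$w_k=\varepsilon_k^{\,b-1},\quad I_k=\varepsilon_k^{-2b},\quad \bar m=\min\Big\{I_K,\frac{(1-\nu^2)s}{2d}\Big\},$$
$$m_k=\lceil\bar mI_k/I_K\rceil,\quad \ell_k=\lceil(I_k/m_k)^{1/\gamma}\rceil,\quad L_k=\lceil\varepsilon_k^{-2/\gamma}\rceil,$$
where $A\ge1$ is a sufficiently large constant.

**Theorem 2.** *Let $\beta\in\{2,3,\dots,\infty\}$, $0<\gamma\le1$ and $M_X>0$. There is $s_0$ such that, for all large $\theta$ and all $s\ge s_0\log\theta$, RBPA makes at most $s$ price changes on every sample path and*
$$\mathcal R_\theta^{RBPA}(\lambda,X)\lesssim\Phi(\theta,s).$$
*The bound is uniform over $\lambda\in\mathcal L_\beta$ and over traffic processes satisfying*
$$\mathrm{Var}\Big(\sum_{t\in I}X_t\Big)\le M_X|I|^{2-\gamma}\quad\text{for every interval }I.\tag{2}$$

For $\gamma<1$, the covariance bound $(1+k)^{-\gamma}$ implies (2). The two theorems therefore match.

**Corollary 1.** *Under the assumptions of Theorem 1, for large $\theta$ and $s\ge s_0\log\theta$,*
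$$\inf_{\pi\text{ with budget }s}\ \sup_{\lambda\in\mathcal L_\beta,\;X\in\mathcal X_\varphi}\mathcal R_\theta^\pi(\lambda,X)\asymp\Phi(\theta,s).$$
*For $1/2\le\gamma<1$, regret $O(\sqrt\theta)$ is attainable exactly when $s=\Omega(\theta^{b/2})$.*

### 3.4. General covariance bounds.

**Theorem 3.** *Assume A4, and let $\varphi\ge0$ be nonincreasing.*

*(i) Some policy has regret $O(\sqrt\theta)$ uniformly over $\mathcal L_2\times\mathcal X_\varphi$ if and only if $\varphi(k)=O(k^{-1/2})$.*

*(ii) If $\sum_k\varphi(k)<\infty$, some such policy makes $O(\log\theta)$ price changes.*

*(iii) If $\sum_k\varphi(k)=\infty$, there is a stationary $X\in\mathcal X_\varphi$ with the following property. If a policy with budgets $s_\theta$ has regret $O(\sqrt\theta)$ under $X$ for each fixed $\lambda\in\mathcal L_2$, then $s_\theta=\Omega(\theta)$.*

Remark 1 in Appendix A shows that Corollary 1 also holds when $J^D_\theta$ is replaced by the optimal revenue of a seller who knows $\lambda$.

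## 4. Proof of Results.

Since $n=\theta T$, we prove all bounds with $n$ in place of $\theta$.

### 4.1. Outline of the Proofs and Key Lemmas.

**1. Decomposing the revenue loss.** Let $z=r'(p^D)/\lambda'(p^D)$ and $S=\sum_{t\le n}D_t$. Define
$$g(p_\infty)=(p^D-z)\lambda(p^D),\qquad g(p)=g(p_\infty)-(p-z)\lambda(p)\quad(p\in\Omega_p).$$

**Lemma 1.** *The following hold uniformly over $\lambda\in\mathcal L_2$.*

*(i) $M^{-3}\le r'(p)/(p^u-p)\le M^3$ for $p\ne p^u$.*

*(ii) $0\le z\le\bar p$, and $z>0$ implies $\lambda(p^D)=\rho$. Moreover $g(p)\asymp(p-p^D)^2$ on $\Omega_p$, and $g(p_\infty)\asymp1$.*

*(iii) For every policy, including one that ignores the stock limit,*
$$J^D_\theta-J^\pi_\theta=\mathbb E\sum_tX_t\,g(p_t)+z\,\mathbb E[\rho n-S].$$

For a policy that respects the stock limit, every term on the right is nonnegative.

**2. Constructing the traffic.** We build nested random partitions of $\mathbb Z$. The blocks of level $0$ are singletons. Level $j+1$ pairs adjacent blocks of level $j$, and an independent fair coin chooses between the two possible pairings. A block $Q$ has first period $t_Q$ and parent $Q^+$.

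Attach to the blocks independent variables $Z_Q$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Take numbers $\sigma_j\ge0$ with $\sum_j\sigma_j\le1/4$, and write $\sigma_Q=\sigma_j$ when $Q$ has level $j$. The associated *cascade* is
$$X_t=\frac{\exp(\Xi_t)}{\mathbb E\exp(\Xi_0)},\qquad \Xi_t=\sum_{Q\ni t}\sigma_QZ_Q .$$

**Lemma 2.** *A cascade is a stationary traffic process, and $|\log X_t|\le2\sum_j\sigma_j$. If $J$ is the level of the smallest block containing $t$ and $t+k$, then, with absolute constants,*
$$\mathrm{Cov}(X_t,X_{t+k})\asymp\mathbb E\sum_{j\ge J}\sigma_j^2 .$$
*For $\sigma_j=\eta2^{-j\gamma/2}$ this is $\asymp\eta^2(1+k)^{-\gamma}$, with constants depending only on $\gamma$.*

**3. Hiding a change of demand in the traffic.** Let $\lambda_0,\lambda_1$ be positive demand functions. Put $a(p)=\log(\lambda_1(p)/\lambda_0(p))$ and $a(p_\infty)=0$. Write $a_t=a(p_t)$ for $1\le t\le n$, and $a_t=0$ for $t\le0$.

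A *causal representation* assigns a number $h_Q$ to every block so that:

- $h_Q$ is a function of the partitions and of the prices up to period $t_Q$;
- $h_Q=0$ unless $1\le t_Q\le n$ and $\sigma_Q>0$;
- $\sum_{Q\ni t}h_Q=a_t$ for $1\le t\le n$.

Its *energy* is $\mathcal E=\sum_{Q:\sigma_Q>0}h_Q^2/\sigma_Q^2$. For a given policy and cascade, let $\mathbb P_i$ be the law under $\lambda_i$.

**Lemma 3.** *Let $\mathcal A$ be a set of price paths on which some causal representation has energy at most a constant $\mathcal E_0$. Then $\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-\frac\pi2\sqrt{\mathcal E_0}$.*

**Lemma 4.** *Let $\sigma_j=\eta2^{-j\gamma/2}$ with $0<\gamma<1$. There is a causal representation such that, on every price path with run prices $q_i$ and run lengths $\ell_i$,*
$$\mathcal E\lesssim\sum_i a(q_i)^2\,\ell_i^{\gamma}.$$

Together these lemmas make precise the statement that a run of length $\ell$ is worth $\ell^\gamma$ observations.

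**4. Choosing two demand functions.** Let $\lambda_0$ be an interior ample member of $\mathcal L_\beta$, with maximizer $u$. Put $\Delta_t=|p_t-u|$, with $\Delta_t=1$ when $p_t=p_\infty$. Define
$$\mathcal A_{\delta,\varepsilon}=\Big\{\sum_t\Delta_t^2\le\delta n\varepsilon^2\ \text{ and there are at most }8s\text{ runs}\Big\}.$$
Neighborhoods refer to the $C^\beta$ norm, or to the space of linear functions when $\beta=\infty$.

**Lemma 5.** *Fix a neighborhood $U$ of $\lambda_0$. There is $\delta_0\in(0,1]$ such that, for each $\varepsilon\in(0,1]$, some $\lambda_1\in U\cap\mathcal L_\beta$ has the following properties.*

*(i) $|a(p)|\lesssim\varepsilon\min\{|p-u|,\varepsilon^{b-1}\}$ on $\Omega_p$.*

*(ii) Suppose that $\delta\le\delta_0$ and that a policy with budget $s$ satisfies $\mathbb P_1(\mathcal A_{\delta,\varepsilon})\ge\mathbb P_0(\mathcal A_{\delta,\varepsilon})-1/4$. Then its regret is $\gtrsim\delta n\varepsilon^2$ under $\lambda_0$ or under $\lambda_1$.*

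*The constants may depend on $\lambda_0$ and $U$, but not on $\varepsilon$ or $\delta$.*

**5. Controlling the estimates of RBPA.** The last lemma ignores the stock limit and concerns blocks at deterministic times.

**Lemma 6.** *Assume (2).*

*(i) If a price $p$ is chosen before an interval of length $\ell$ and held throughout it, the average demand $\bar D$ satisfies $\|\bar D-\lambda(p)\|\lesssim\ell^{-\gamma/2}$.*

*(ii) Let $x\in\Omega'_p$ be chosen before a call of $\mathit{RandSamp}(x,w,m,\ell)$ with $w\le1$. Let $\bar X$ be the average traffic during the call. Then*
$$\|G-\bar Xr'(x)\|\lesssim w^{\beta-1}+\frac1{w\sqrt{m\ell^\gamma}},$$
*and the first term is absent for linear demand.*

Lemmas 1, 2 and 6 are proved in Appendix B.

### 4.2. Proof of Lemma 3.

Condition on the partitions and on the seller's random seed, whose laws do not depend on demand. Almost surely some block contains $\{0,\dots,n\}$. Hence only finitely many blocks start in $[1,n]$.

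Under $\mathbb P_i$, for $i\in\{0,1\}$, define $Y_Q=\sigma_QZ_Q+i\,h_Q$. Under both laws, the purchase probability in period $t$ equals
$$\lambda_0(p_t)\,\exp\Big(\sum_{Q\ni t}Y_Q\Big)\Big/\,\mathbb E\exp(\Xi_0).$$
We cap this expression at one so that it defines a kernel for all values of $Y$.

Generate the variables in the following order. First draw all $Y_Q$ with $t_Q\le0$. Then, for $t=1,\dots,n$, draw each $Y_Q$ with $t_Q=t$, followed by $D_t$. By causality, $h_Q$ is known when $Y_Q$ is drawn. So the two laws use the same transition kernels, except that the kernel of $Y_Q$ is translated by $h_Q$.

The *affinity* of two densities is $\int\sqrt{f_0f_1}$, and their *deficit* is one minus the affinity. If $f$ is the density of $Z_Q$, translation by $h$ has deficit
$$\frac12\int\big(\sqrt{f(x)}-\sqrt{f(x-h)}\big)^2dx\le\frac{h^2}2\int\big((\sqrt f)'\big)^2=\frac{\pi^2h^2}8 .$$
On $\mathcal A$, the conditional deficits therefore sum to at most $\tau=\pi^2\mathcal E_0/8$. We may assume $\tau\le1$, since otherwise the claim is trivial.

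We now use the usual stopping argument for Hellinger processes (see [11]). Let $\tilde{\mathbb P}$ use the kernel of $\mathbb P_1$ as long as the cumulative deficit, including the current step, is at most $\tau$. Afterwards it uses the kernel of $\mathbb P_0$. Then $\tilde{\mathbb P}(\mathcal A)=\mathbb P_1(\mathcal A)$. The deficits between $\mathbb P_0$ and $\tilde{\mathbb P}$ sum to at most $\tau$ on every path.

If a history leaves an unused allowance $\tau'$, the conditional affinity of the remaining variables is at least $1-\tau'$. This follows by backward induction, because a next step with deficit $e\le\tau'$ gives affinity at least
$$(1-e)\big(1-(\tau'-e)\big)\ge1-\tau'.$$
So $\mathbb P_0$ and $\tilde{\mathbb P}$ have affinity at least $1-\tau$. Their total variation distance is then at most $\sqrt{2\tau}=\frac\pi2\sqrt{\mathcal E_0}$. Averaging over the conditioning completes the proof. $\square$

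### 4.3. Proof of Lemma 4.

For a block with $t_Q\le n$, let $\bar a_Q$ be the average of $a_t$ over the backward window $W_Q=(t_Q-|Q|,\,t_Q]$. Set
$$h_Q=\bar a_Q-\bar a_{Q^+},$$
and set $h_Q=0$ if $t_Q>n$. This uses prices only up to $t_Q$, and it vanishes when $t_Q\le0$. The sum over the blocks containing $t$ telescopes to $\bar a_{\{t\}}=a_t$, because all sufficiently large such blocks start at or before $0$. So the representation is causal.

Both $W_Q$ and $W_{Q^+}$ lie in $(t_Q-3|Q|,\,t_Q]$. By Jensen's inequality,
$$h_Q^2\le\frac1{2|Q|^2}\sum_{x\in W_Q}\sum_{y\in W_{Q^+}}(a_x-a_y)^2 .$$
The windows $W_Q$ of a given level are disjoint. Therefore
$$\mathcal E\lesssim\sum_{x,y\le n}(a_x-a_y)^2\sum_{j:\;3\cdot2^j>|x-y|}2^{j(\gamma-2)}\lesssim\sum_{\substack{x,y\le n\\ x\ne y}}\frac{(a_x-a_y)^2}{|x-y|^{2-\gamma}} .$$

Pairs in the same run contribute nothing. For the other pairs use $(a_x-a_y)^2\le2a_x^2+2a_y^2$. A run $I$ at price $q$ is then charged at most a constant times
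$$a(q)^2\sum_{x\in I}\sum_{y\in\mathbb Z\setminus I}|x-y|^{\gamma-2}\lesssim a(q)^2\sum_{k=1}^{|I|}k^{\gamma-1}\lesssim a(q)^2|I|^\gamma .$$
The first inequality uses $\gamma<1$, and the second uses $\gamma>0$. $\square$

### 4.4. Proof of Lemma 5.

Put $w=\varepsilon^{b-1}$. For a small constant $\kappa>0$, define
$$\lambda_1(p)=\lambda_0(p)+\begin{cases}\kappa\varepsilon w\sin\big((p-u)/w\big),&\beta<\infty,\\ \kappa\varepsilon(p-u),&\beta=\infty.\end{cases}$$
For finite $\beta$, the derivatives of the perturbation of orders $0,\dots,\beta$ are bounded by $\kappa\varepsilon w^{1-\beta}=\kappa$.

The interior ample members form an open set. This uses $R''=2/\lambda'-\lambda\lambda''/(\lambda')^3$ and the continuity of $p^u$ in $\lambda$. Thus one choice of $\kappa$ makes $\lambda_1$ an ample member of $U$, bounded away from zero, for all $\varepsilon$. Part (i) follows from $|\sin x|\le\min\{|x|,1\}$, or from the boundedness of $\Omega_p$ in the linear case.

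The revenue function of $\lambda_1$ has derivative $\kappa\varepsilon u$ at $u$. By Lemma 1(i), its maximizer $u_1$ satisfies $|u_1-u|\ge c\varepsilon$ for a constant $c\in(0,1]$. Take $\delta_0=c^2/8$.

If $\mathbb P_0(\sum_t\Delta_t^2>\delta n\varepsilon^2)\ge1/4$, Lemma 1 gives regret $\gtrsim\delta n\varepsilon^2$ under $\lambda_0$.

Otherwise, note that the expected number of runs is at most $2s$. Markov's inequality gives $\mathbb P_0(\mathcal A_{\delta,\varepsilon})\ge1/2$, so $\mathbb P_1(\mathcal A_{\delta,\varepsilon})\ge1/4$. On this event, at least $n/2$ periods have $\Delta_t<c\varepsilon/2$, and hence $|p_t-u_1|\ge c\varepsilon/2$. Lemma 1 gives regret $\gtrsim n\varepsilon^2$ under $\lambda_1$. $\square$

### 4.5. Proof of Theorem 1.

Take the cascade with $\sigma_j=\eta2^{-j\gamma/2}$. By Lemma 2, it lies in $\mathcal X_\varphi$ for a small enough constant $\eta$.

**Step 1: Ample stock.** Fix any interior ample $\lambda_0$ and any neighborhood $U$, and take $\lambda_1$ from Lemma 5. On $\mathcal A_{\delta,\varepsilon}$,
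$$\sum_ia(q_i)^2\ell_i\lesssim\delta n\varepsilon^4,\qquad\sum_ia(q_i)^2\lesssim s\varepsilon^{2b}.$$
Apply Lemma 4, once with $\ell_i^\gamma\le\ell_i$ and once with Hölder's inequality. For $\delta\le1$ this gives
$$\mathcal E\lesssim\delta^\gamma\min\Big\{n\varepsilon^4,\ (n\varepsilon^4)^\gamma(s\varepsilon^{2b})^{1-\gamma}\Big\}\quad\text{on }\mathcal A_{\delta,\varepsilon}.$$

Choose $\varepsilon\in(0,1]$ so that the minimum equals one. Choose a constant $\delta\le\delta_0$ so small that the error term in Lemma 3 is at most $1/4$. Lemma 5(ii) yields
$$\sup_{\lambda\in U\cap\mathcal L_\beta}\mathcal R^\pi_\theta\gtrsim n\varepsilon^2=\max\Big\{\sqrt n,\ n\big(n^\gamma s^{1-\gamma}\big)^{-1/(2\gamma+b(1-\gamma))}\Big\}.\tag{3}$$

**Step 2: Scarce stock.** Let $\lambda(p)=\kappa(2u-p)$ be the scarce member in A4. Then $\kappa u>\rho$ and $J^D_\theta=2u\rho n-\rho^2n/\kappa$. Let $\bar X=n^{-1}\sum_{t=1}^nX_t$ and $y=2u-2\rho/(\kappa\bar X)$. For small $\eta$ we have $y\ge0$ on every path.

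Every price satisfies $(p-y)\lambda(p)\le\kappa(2u-y)^2/4$, and sales never exceed $\rho n$. Given $X$, the expected revenue is therefore at most
$$y\rho n+n\bar X\,\frac{\kappa(2u-y)^2}4=2u\rho n-\frac{\rho^2n}{\kappa\bar X}.$$
Using $1/x=2-x+(x-1)^2/x$ and Lemma 2,
$$\mathcal R^\pi_\theta\ge\frac{\rho^2n}\kappa\big(\mathbb E[1/\bar X]-1\big)\ge\frac{\rho^2n}{2\kappa}\mathrm{Var}(\bar X)\gtrsim n^{1-\gamma}.\tag{4}$$
Together, (3) and (4) prove part (i).

**Step 3: Fixed demand functions.** For fixed $\theta$, regret is continuous in $\lambda$. Indeed, changing $\lambda$ by at most $\tau$ changes the law of the observations by at most $2n\tau$ in total variation, and $J^D_\theta$ is continuous.

Take a closed ball of interior ample members. Under the hypothesis of (ii), it is covered by the closed sets
$$\{\lambda:\mathcal R^\pi_\theta(\lambda,X)\le mf(\theta)\text{ for all }\theta\ge m\},\qquad m=1,2,\dots$$
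By Baire's theorem, one of them contains an open ball $U$ of interior ample members. Applying (3) to $U$ shows that its right side, with $s=s_\theta$, is $O(f(\theta))$. Bound (4) already concerns a fixed function. This proves (ii). $\square$

### 4.6. Proof of Theorem 2.

As in [15], we analyze a version of the heuristic that keeps selling after the stock is gone. The actual revenue is lower by at most $\bar p(S-\rho n)^+$. By Lemma 1,
$$\mathcal R_\theta^{RBPA}\lesssim\mathbb E\sum_t(p_t-p^D)^2+\mathbb E(S-\rho n)^++z\,\mathbb E(\rho n-S)^+.\tag{5}$$
We show that each term is $\lesssim n\varepsilon^2$. The definition of $\varepsilon$ gives
$$n\varepsilon^4\ge1,\qquad\varepsilon^{-2/\gamma}\le n,\qquad(n\varepsilon^4)^\gamma(s\varepsilon^{2b})^{1-\gamma}\ge1.\tag{6}$$
Also $\varepsilon\to0$ uniformly in $s\ge1$. So for large $n$, the index $K$ is well defined, $K=O(\log n)$ and $A\varepsilon\le\varepsilon_K\le A\varepsilon/\nu$.

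**Step 1: Duration and price changes.** Put $\Gamma=(I_K/\bar m)^{1/\gamma-1}\ge1$. Since $I_K\le\varepsilon^{-2b}$, (6) gives $\Gamma\lesssim n\varepsilon^4$. From $m_k\le2I_k$ and $I_k/m_k\le I_K/\bar m$ we obtain
$$m_k\ell_k\le m_k+I_k(I_k/m_k)^{1/\gamma-1}\le3\Gamma I_k\lesssim n\varepsilon^4I_k.\tag{7}$$
Because $b\le2$, the length of the learning phase is at most a constant times
$$n\varepsilon^4\varepsilon_K^{-4}+\varepsilon_K^{-2/\gamma}\le n\big(A^{-4}+A^{-2/\gamma}\big).$$
The constants so far do not depend on $A$. Fix $A$ so that this phase lasts at most $n/2$ periods.

The learning phase has at most $\sum_k(dm_k+1)\le s/2+O(\log n)$ runs. The rest of the season adds $O(\log n)$ runs, including a possible shut-off. So the budget is respected when $s_0$ is large.

**Step 2: Loss while learning.** For $\chi\in[1/2,2]$, let $F_\chi(p)=\max\{\chi r'(p),\lambda(p)-\rho\}$. Both entries of the maximum are nonpositive at $p^D$, and at least one vanishes there. We claim that
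$$\mu\le\frac{F_\chi(p)}{p^D-p}\le\frac1\mu\qquad(p\ne p^D).\tag{8}$$
Use A1, Lemma 1(i) and $p^u\le p^D$.

- If $p>p^D$, both entries are at most $-\mu(p-p^D)$. An entry that vanishes at $p^D$ is at least $-(p-p^D)/\mu$.
- If $p<p^D$, both entries are at most $(p^D-p)/\mu$. An entry that vanishes at $p^D$ is at least $\mu(p^D-p)$.

This proves (8). It follows that $|p+\mu F_\chi(p)-p^D|\le(1-\mu^2)|p-p^D|$.

Let $\bar X_k\in[1/2,2]$ be the average traffic in the $k$th call of the subroutine. Since $m_k\ell_k^\gamma\ge I_k$, Lemma 6 gives
$$\|G_k-\bar X_kr'(x_k)\|+\|H_k-(\lambda(x_k)-\rho)\|\lesssim\varepsilon_k.\tag{9}$$
Apply (8) on each sample path with $\chi=\bar X_k$. The maximum and the projection are nonexpansive, so
$$\|x_{k+1}-p^D\|\le(1-\mu^2)\|x_k-p^D\|+O(\varepsilon_k).$$
As $\nu>1-\mu^2$, we get $\|x_k-p^D\|\lesssim\varepsilon_k\le w_k$.

By (6) and (7), the contribution of this phase to the first term of (5) is at most a constant times
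$$\sum_{k\le K}\big(m_k\ell_kw_k^2+L_k\varepsilon_k^2\big)\lesssim\sum_{k\le K}\big(n\varepsilon^4\varepsilon_k^{-2}+\varepsilon_k^{2-2/\gamma}\big)\lesssim n\varepsilon^2.\tag{10}$$
When $\gamma=1$, the terms $\varepsilon_k^{2-2/\gamma}$ sum to $O(\log n)$, which is within this bound.

We need two facts about the end of the phase. First, write
$$D_t-\lambda(p^D)=\big(D_t-X_t\lambda(p_t)\big)+X_t\big(\lambda(p_t)-\lambda(p^D)\big)+\lambda(p^D)(X_t-1).$$
The first terms are martingale differences given $X$. Bound the sum of the second terms by Cauchy–Schwarz and (10), and the sum of the third terms by (2). Summing over the learning phase gives
$$\Big\|\sum_t\big(D_t-\lambda(p^D)\big)\Big\|\lesssim\sqrt n+n\varepsilon+n^{1-\gamma/2}\lesssim n\varepsilon.\tag{11}$$

Second, let $V=|G_K-\bar X_Kr'(p^D)|$. Since $r'$ is Lipschitz, (9) gives $\|V\|\lesssim\varepsilon$. Moreover,
$$z\lesssim\zeta+V,\qquad\text{and}\qquad\zeta\le V\ \text{ if }z=0.\tag{12}$$
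For the first inequality, use $z\le M|r'(p^D)|\le2M(|G_K|+V)$ when $\zeta=|G_K|$, and $z\le\bar p$ when $\zeta=1/M$. The second holds because $z=0$ means $r'(p^D)=0$.

**Step 3: Loss while correcting.** Index the correction stages by $j=0,\dots,J-1$. Their lengths decrease geometrically, with $N_0\asymp n$ and $N_{J-1}\asymp\sqrt n$. For large $n$ we have $1\le N_j/N_{j+1}\le1+M^{-2}$. Put $e_j=\varepsilon+N_j^{-\gamma/2}$. This sequence is nondecreasing, and
$$\sum_jN_je_j^2\lesssim n\varepsilon^2+n^{1-\gamma}+\log n\lesssim n\varepsilon^2.\tag{13}$$

The mean value theorem and A1 give
$$M\delta_j+\lambda(x_K+\delta_j)-\lambda(x_K)=M\kappa_j\delta_j,\qquad 0\le\kappa_j\le1-M^{-2}.$$
By Lemma 6(i) and $\|x_K-p^D\|\lesssim\varepsilon$, for $j\le J-2$,
$$y_{j+1}=\frac{N_j}{N_{j+1}}\Big(\kappa_j\delta_j-\frac{\rho-\lambda(p^D)}M+\xi_j\Big),\qquad\|\xi_j\|\lesssim e_j .$$
We have $\delta_j\le y_j^+$ and $\lambda(p^D)\le\rho$. Hence
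$$y_{j+1}^+\le(1-M^{-4})y_j^++2|\xi_j|.$$
By (11), $\|y_0^+\|\lesssim\varepsilon$. Therefore $\|y_j^+\|\lesssim e_j$ for all $j$. There are now two cases.

- If $z>0$, then $\lambda(p^D)=\rho$. Since $|\delta_j|\le|y_j|$, the same argument applies to absolute values and gives $\|y_j\|\lesssim e_j$.
- If $z=0$, then $|\delta_j|\le y_j^++\zeta\le y_j^++V$.

In both cases $\|\delta_j\|\lesssim e_j$. By (13), the correction stages contribute $\lesssim n\varepsilon^2$ to the first term of (5). The final periods contribute $O(\sqrt n)$.

**Step 4: Excess demand and unsold stock.** The recursion for $B_j$ telescopes. Since $|B_J|\le2N_{J-1}$, on every path
$$S-\rho n=\sum_{j<J}MN_j(y_j-\delta_j)+O(\sqrt n).$$
Now $(y_j-\delta_j)^+=(y_j-1/M)^+\le M(y_j^+)^2$. So (13) bounds the second term of (5).

The third term vanishes unless $z>0$. In that case, (12) gives
$$z(\delta_j-y_j)^+=z(-y_j-\zeta)^+\lesssim(\zeta+V)\,|y_j|\,\mathbf 1\{|y_j|>\zeta\}\le y_j^2+V|y_j|.$$
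The expectation of the right side is $\lesssim e_j^2$. A last use of (13) completes the proof. $\square$

## 5. Conclusion and Future Work.

Under independence, the guarantees for double bisection and stochastic approximation in [15] differ by a logarithm. Under hidden traffic, summability of the covariance bound decides whether the rate $\sqrt\theta$ can be reached with logarithmically many price changes on $\mathcal L_2$. For power-law covariances, (1) gives the full tradeoff, and it shows that smoothness can substitute for price changes.

Three questions remain. Theorem 1 holds for budgets below $s_0\log\theta$, but we do not claim that it is tight there. RBPA uses $\gamma$, $\beta$ and $M$, and we have not determined the cost of adapting to them. Finally, several products that share the same traffic might serve as controls for one another, which could reduce the number of price changes needed.

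## Appendix A: Proof of Theorem 3.

### A.1. The upper bounds.

If $\varphi$ is summable, (2) holds with $\gamma=1$, and then $\Phi\asymp\sqrt\theta$ for every $s$. Theorem 2 with $s=s_0\log\theta$ gives (ii).

If $\varphi(k)=O(k^{-1/2})$, then (2) holds with $\gamma=1/2$. Theorem 2 with $s=n$ gives the sufficiency in (i).

### A.2. Necessity in part (i).

Let $h=\lfloor n/2\rfloor$, let $Z$ be a uniform random sign, and let $\tau^2=c\min\{\varphi(n),1\}$ for a small constant $c$. Set
$$X_t=\begin{cases}1+\tau Z,&1\le t\le h,\\ 1-\tau Z,&h<t\le2h,\\ 1,&\text{otherwise.}\end{cases}$$
Since $\varphi$ is nonincreasing, $X\in\mathcal X_\varphi$.

Let $\lambda$ be the scarce member in A4, and put $\lambda_\pm=\lambda/(1\pm\tau)$. For small $c$, both are scarce members of $\mathcal L_\infty$. Their optimal static prices solve $\lambda(p)=\rho(1\pm\tau)$, so they differ by at least $2\rho\tau/M$. By Lemma 1(ii), their loss functions satisfy $g_+(p)+g_-(p)\gtrsim\tau^2$ at every price, including $p_\infty$.

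The first $h$ observations have the same law under $(\lambda_+,Z=1)$ as under $(\lambda_-,Z=-1)$. Each value of $Z$ has probability $1/2$. Lemma 1(iii) gives
$$\mathcal R^\pi_\theta(\lambda_+,X)+\mathcal R^\pi_\theta(\lambda_-,X)\gtrsim n\min\{\varphi(n),1\}.\tag{14}$$
A uniform bound $O(\sqrt\theta)$ thus forces $\varphi(\theta T)=O(\theta^{-1/2})$. Monotonicity gives $\varphi(k)=O(k^{-1/2})$.

### A.3. Proof of part (iii).

Let $\psi(k)=\min\{\varphi(k),1/(k+1)\}$. For a small $\eta>0$, set
$$\sigma_0^2=\eta^2\psi(0)>0,\qquad\sigma_j^2=\eta^2\big(\psi(2^j)-\psi(2^{j+1})\big)\quad(j\ge1).$$
Then $\sigma_j\le\eta2^{-j/2}$, so the cascade is well defined. We have $\sum_{i\ge j}\sigma_i^2=\eta^2\psi(2^j)$ for $j\ge1$, and $\sum_{i\ge0}\sigma_i^2\le2\eta^2\psi(0)$. A block containing $t$ and $t+k$ has length greater than $k$. So Lemma 2 gives $X\in\mathcal X_\varphi$ for small $\eta$.

Put $V_j=\sum_{i=1}^j2^i\sigma_i^2$. Exchanging sums and using Cauchy condensation,
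$$\lim_{j\to\infty}V_j\ge\frac{\eta^2}2\sum_{j\ge1}2^j\psi(2^j)\ge\frac{\eta^2}2\sum_{j\ge1}\min\{2^j\varphi(2^j),1/2\}=\infty.$$

Fix $j$ with $V_j>0$, and let $n\ge2^j$. Let $\tilde a_t$ be the value of the sequence $(a_t)$ at the first period of the level-$j$ block containing $t$. For blocks starting in $[1,n]$, define
$$h_{\{t\}}=a_t-\tilde a_t,\qquad h_Q=\frac{2^i\sigma_i^2}{V_j}\,\tilde a_{t_Q}\quad\text{if }Q\text{ has level }i\in\{1,\dots,j\}.$$
Set all other $h_Q$ to zero. This is a causal representation.

At most $2n/2^i$ blocks of level $i\le j$ start in $[1,n]$. Also, $h_{\{t\}}$ vanishes unless the level-$j$ block of $t$ contains the first period of a run. Therefore
$$\mathcal E\le\sup_pa(p)^2\Big(\frac{2n}{V_j}+\frac{4\cdot2^j}{\sigma_0^2}\cdot\#\text{runs}\Big).$$

Suppose that a policy has regret $O(\sqrt\theta)$ for each fixed $\lambda$. The Baire argument of Section 4.5 gives an open ball $U$ of interior ample members on which the bound is uniform. Apply Lemma 5 at its center, with $b=2$. On $\mathcal A_{\delta_0,\varepsilon}$,
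$$\mathcal E\lesssim\varepsilon^4\big(n/V_j+2^js_\theta\big).$$
Choose $\varepsilon^4$ to be a small constant divided by the expression in parentheses. Lemmas 3 and 5 give, for large $\theta$,
$$\sqrt n\gtrsim\sup_{\lambda\in U}\mathcal R^\pi_\theta\gtrsim n\big(n/V_j+2^js_\theta\big)^{-1/2}.$$
Hence $1/V_j+2^js_\theta/n\ge c$ for a constant $c>0$ that does not depend on $j$. Fixing $j$ with $V_j\ge2/c$ gives $s_\theta\ge c\,2^{-j-1}n$ for all large $\theta$. $\square$

**Remark 1.** Corollary 1 remains true when $J^D_\theta$ is replaced by the optimal revenue of a seller who knows $\lambda$ and the law of $X$. The upper bound is immediate.

For (3), take $U$ and $\eta$ so small that $X_t\lambda(p^u)$ stays below $\rho$ by a fixed margin. By Hoeffding's inequality given $X$, posting $p^u$ until stock-out earns $J^D_\theta-O(1)$.

The term $\theta^{1-\gamma}$ matters only when $\gamma<1/2$, and there we use (14) in place of (4). In that example total traffic is exactly $n$, so posting $p^D$ until stock-out earns $J^D_\theta-O(\sqrt n)$.

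## Appendix B: Proof of Key Lemmas.

### B.1. Proof of Lemma 1.

(i) We have $r'(p)=R'(\lambda(p))\lambda'(p)$ and $R'(\lambda(p^u))=0$. Apply the mean value theorem to $R'$ and to $\lambda$, and use A1 and A2.

(ii) Note that
$$z=R'(\lambda(p^D))=p^D+\lambda(p^D)/\lambda'(p^D).$$
Since $p^D\ge p^u$, this lies in $[0,\bar p]$. If $z>0$, then $p^D>p^u$, so $\lambda(p^D)=\rho$.

The value $g(p)$ is the gap at $\lambda(p)$ between $R$ and its tangent at $\lambda(p^D)$. Hence $g(p)\asymp(p-p^D)^2$. Finally, $g(p_\infty)=\lambda(p^D)^2/|\lambda'(p^D)|$, and A1 and A3 give $\lambda(p^D)\ge M^{-2}$.

(iii) Conditioning on $X$ and the past shows that the expected revenue is
$$\mathbb E\sum_tX_t\big(g(p_\infty)-g(p_t)\big)+z\,\mathbb ES.$$
By (ii), $J^D_\theta=ng(p_\infty)+z\rho n$. Subtract, and use $\mathbb EX_t=1$. $\square$

### B.2. Proof of Lemma 2.

The level-$j$ partition has a uniform offset modulo $2^j$ and determines all finer partitions. This gives stationarity. Since $|\Xi_t|\le\sum_j\sigma_j\le1/4$, we get the bound on $|\log X_t|$, and $X_t\in[1/2,2]$. The mean of $X_t$ is one, even given the partitions.

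Given the partitions, let $\Xi$ be the contribution of the blocks that contain both $t$ and $t+k$. Then $X_t$ and $X_{t+k}$ share the factor $\exp(\Xi)/\mathbb E\exp(\Xi)$. Their other factors are independent and have mean one. The conditional covariance is thus the variance of the shared factor. The exponential is bi-Lipschitz on $[-1/4,1/4]$, so this variance is $\asymp\sum_{j\ge J}\sigma_j^2$. Averaging over the partitions gives the covariance formula.

For $\sigma_j=\eta2^{-j\gamma/2}$, the sum is $\asymp\eta^22^{-J\gamma}$. We always have $2^J\ge k+1$, and $J=0$ when $k=0$. For $k\ge1$, choose $j$ with $2k\le2^j<4k$. Then $\mathbb P(J\le j)=1-k/2^j\ge1/2$. This proves the last claim. $\square$

### B.3. Proof of Lemma 6.

(i) Write
$$D_t-\lambda(p)=\big(D_t-X_t\lambda(p)\big)+\lambda(p)(X_t-1).$$
Given $X$, the first terms are martingale differences, so their sum has norm at most $\sqrt\ell$. The sum of the second terms is bounded on every path by $|\sum_t(X_t-1)|$. So (2) applies even though $p$ may be correlated with $X$. Dividing by $\ell$ proves (i).

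(ii) Put $q=w^{-1}\sum_i\omega_ir(x+wv_i)$. Taylor's theorem gives $|q-r'(x)|\lesssim w^{\beta-1}$. For linear demand, $r$ is quadratic and $q=r'(x)$.

Write $G$ as the average of the estimates $G^{(1)},\dots,G^{(m)}$ from the individual rounds. Condition on $X$ and on the history before the call. The $G^{(k)}$ are then independent. Each price is equally likely to occupy each block of a round, so the conditional mean of $G$ is $\bar Xq$.

The conditional variance of $G^{(k)}$ is at most its conditional second moment about $q$. Applying (i) to the $d$ blocks of the round gives $\|G^{(k)}-q\|\lesssim w^{-1}\ell^{-\gamma/2}$. Hence
$$\|G-\bar Xq\|^2\le\frac1{m^2}\sum_{k=1}^m\|G^{(k)}-q\|^2\lesssim\frac1{mw^2\ell^\gamma}.$$
Together with $\bar X\le2$, this proves (ii). $\square$
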